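# Angle-based Classification and the Losses That Are Invariant to Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Imbalanced data are often handled by keeping the fitted discriminant directions and repairing only the intercept. We determine exactly which convex losses justify this, for any number $K$ of classes. Among nondegenerate losses that treat the classes symmetrically there is only one, the angle-based exponential loss. For every other such loss, almost every change in the class proportions can turn directions that classify almost perfectly into directions on which all classes have almost the same distribution. No smoothness is assumed, and the multicategory distance-weighted SVM has the same defect. Without symmetry, the invariant losses are trees of exponential losses. Finally, for $K\ge3$, a symmetric invariant loss that also penalizes every misclassification needs $K-1$ auxiliary parameters, and this number suffices.

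**Keywords:** Discriminant analysis, Imbalanced data, Angle-based classification, Auxiliary intercept, Exponential loss

## 1. Introduction

The class proportions in a training sample often reflect how the data were collected rather than what the classifier is for. A linear classifier consists of discriminant directions and an intercept, and a widely used principle says that imbalance should be corrected in the intercept.

This principle underlies the distance-weighted support vector machine (DWSVM) of Qiao and Zhang (2015). Distance-weighted discrimination (DWD; Marron et al., 2007) gives good directions, but its boundary drifts toward the minority class. DWSVM therefore gives the DWD loss an auxiliary intercept, which is discarded at prediction time. Sun, Craig and Zhang (2017) carried this idea to the angle-based multicategory framework of Zhang and Liu (2014). They bounded the intercept of their method, MDWSVM, when one class grows without limit, and noted that the bound does not fully settle the imbalance problem. The same principle appears in case-control studies (Prentice and Pyke, 1979), in post-hoc logit adjustment (Menon et al., 2021), and in retraining a classifier on a fixed representation (Kang et al., 2020).

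For logistic regression the principle is exact in the population when the model is correct, and can fail otherwise (Scott and Wild, 1986; Fithian and Hastie, 2014). Owen (2007) found the limiting logistic slope under infinite imbalance, and Glasserman and Li (2021) found the limit for a broad family of binary losses. Recent consistency guarantees for the balanced error build the proportions into the loss (Cortes et al., 2025). Closest to our positive results, Rudin and Schapire (2009) and Ertekin and Rudin (2011) showed that binary exponential losses with an intercept are equivalent to ranking losses, whose minimizers do not involve the proportions. The multicategory exponential loss is familiar from boosting (Zhu et al., 2009).

In this paper we prove the converse, for arbitrary convex losses and any number of classes. A symmetric loss is either exponential, in which case imbalance affects only the intercept, or imbalance can remove essentially all class information from its fitted projections. In the second case no processing of the projections helps. We do not assume that the loss is angle-based: that form is forced by invariance. We also classify the invariant losses without symmetry, and show that the auxiliary intercept of MDWSVM has exactly the dimension needed to improve on the exponential loss.

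Section 2 sets up the problem, and Section 3 states the results. Section 4 gives examples, and Section 5 discusses the scope of the theory. The appendix contains the proofs.

## 2. Methodology

This section defines the class of methods, the invariant losses, and the way in which all other losses fail.

### 2.1 Classification and Loss Function

Let $K\ge2$ and $U=\mathbb R^{K-1}$. Let $W_1,\dots,W_K$ be the unit vertices of a regular simplex centered at the origin of $U$. For $f\in U$ write $f_j=\langle W_j,f\rangle$. The predicted class is $\arg\max_j f_j$.

A *loss* consists of $K$ finite convex functions $L_j(f,\beta)$ on $U\times\mathbb R^q$, each bounded below. Here $\beta$ is an auxiliary parameter, and $q=0$ for an ordinary loss. Let $P_1,\dots,P_K$ be compactly supported class distributions on $\mathbb R^d$, with expectations $E_j$. Let $\pi\in(0,\infty)^K$ be the class proportions, which we do not normalize. The fitted classifier solves

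$$
\min_{B,b,\beta}\ \sum_{j=1}^K\pi_jE_jL_j(B^TX+b,\beta)+\tfrac12\operatorname{tr}(BQB^T). \tag{1}
$$

We call $B$ the *slope*. The usual penalty is $Q=\lambda I$, but we allow any positive definite $Q$, possibly depending on $\pi$. The slope is then unique. We also consider $Q=0$. Empirical distributions with $\pi_j=n_j/n$ give the sample version of (1).

Let $\ell_S(u)=(1-u)_+$, and let $\ell_D(u)$ equal $2-u$ for $u\le1$ and $1/u$ otherwise. The angle-based methods MSVM and MDWD use $\ell_S(f_j)$ and $\ell_D(f_j)$. MDWSVM has $\beta\in U$ and

$$
L_j(f,\beta)=\alpha\,\ell_D(f_j+\beta_j)+(1-\alpha)\,\ell_S(f_j),\qquad 0<\alpha<1 .
$$

Multinomial logistic regression uses $\log\sum_ke^{f_k-f_j}$, and least squares uses $\|f-W_j\|^2$.

### 2.2 Admissible Losses

Put $R_\pi=\sum_j\pi_jL_j$. Call $\pi$ *regular* if $R_\pi$ has a unique minimizer $\theta_\pi$. If one $\pi$ is regular, then every $R_\pi$ is coercive. A loss with $q=0$ is *admissible* if the following hold.

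- **(A1)** Almost every $\pi$ is regular.
- **(A2)** The points $\theta_\pi$ do not all lie in one affine hyperplane.
- **(A3)** For every nonempty proper set $J$ of classes, multiplying the $\pi_j$, $j\in J$, by a common factor changes the set of minimizers of $R_\pi$ for some $\pi$ and some factor.

These conditions exclude unused score coordinates and groups of classes that are never compared.

A permutation $\sigma$ of the labels acts on $U$ by $\sigma W_j=W_{\sigma(j)}$. A loss is *symmetric* if $L_{\sigma(j)}(\sigma f,\sigma\beta)=L_j(f,\beta)$, for some linear action of the permutations on $\mathbb R^q$.

For a symmetric loss, (A2) and (A3) hold as soon as $\theta_\pi$ is not constant. For (A2), the permutations act irreducibly on $U$. If $J$ violated (A3), so would every set of the same size. The indicators of these sets span $\mathbb R^K$, so the set of minimizers would be constant.

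Thus the logistic and least squares losses are admissible. So are MSVM and MDWD. If $\pi_k$ is the unique smallest proportion, their unique minimizers have $f_j=1$ and $f_j=(\pi_j/\pi_k)^{1/2}$, respectively, for $j\ne k$. Such a $\pi$ is therefore also regular for MDWSVM.

### 2.3 From the Exponential Loss to Exponential Trees

The *angle-based exponential loss* is

$$
L_j(f)=c+c'e^{-\kappa\langle W_j,f\rangle},\qquad c'>0,\ \kappa\ne0. \tag{2}
$$

It belongs to a larger family. Let $J_1,\dots,J_s$ be sets of at least two classes each, forming a connected hypergraph on $\{1,\dots,K\}$ with $\sum_r(|J_r|-1)=K-1$. Let $U=V_1\oplus\dots\oplus V_s$ with $\dim V_r=|J_r|-1$, and write $f^{(r)}$ for the component of $f$ in $V_r$. Choose linear functionals $a_{rj}$, $j\in J_r$, that span the dual of $V_r$ and satisfy $\sum_jw_{rj}a_{rj}=0$ for positive weights $w_{rj}$ summing to one. An *exponential tree* is a loss

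$$
L_j(f)=c_j+\sum_{r:\,j\in J_r}c_{rj}\exp\{-a_{rj}(f^{(r)})\},\qquad c_{rj}>0. \tag{3}
$$

The intercept can be eliminated from such a loss. Let $M_{rj}=E_j\exp\{-a_{rj}((B^TX)^{(r)})\}$ and $\gamma_r(\pi)=\prod_{j\in J_r}\pi_j^{w_{rj}}$. The weighted arithmetic–geometric mean inequality gives

$$
\min_{v\in V_r}\sum_{j\in J_r}\pi_jc_{rj}M_{rj}e^{-a_{rj}(v)}
=\gamma_r(\pi)\prod_{j\in J_r}\Big(\frac{c_{rj}M_{rj}}{w_{rj}}\Big)^{w_{rj}} . \tag{4}
$$

Equality is attained because $(a_{rj}(v))_j$ ranges over all vectors orthogonal to $(w_{rj})_j$.

Take $Q=0$, or let $Q$ be the quadratic form $\lambda\sum_r\gamma_r(\pi)\|u^{(r)}\|^2$. Then (1) separates into $s$ problems, and $\pi$ only multiplies each by a constant. Hence the fitted slope does not depend on $\pi$.

For (2), the proportions merely add $\kappa^{-1}\log\pi_j$ to the $j$th score, up to a common constant. Identity (4) does not use linearity in $X$, so it also applies to kernel and network scores with a free intercept.

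### 2.4 Collapse

Let $\pi,\pi'$ be regular, and let $J$ contain at least two classes. We say that *the classes in $J$ collapse from $\pi$ to $\pi'$* if, for every $\varepsilon>0$ and all positive definite $Q,Q'$, there are $d$ and $P_1,\dots,P_K$ with two properties.

1. For the slope $B$ fitted with $(\pi,Q)$, the rule $\arg\max_j\langle W_j,B^Tx\rangle$ has error at most $\varepsilon$ in every class.
2. For the slope $B'$ fitted with $(\pi',Q')$, the distributions of $B'^TX$ in the classes of $J$ are within total variation distance $\varepsilon$ of one another.

If $R_\pi$ and $R_{\pi'}$ are twice continuously differentiable, with positive definite Hessians at their minimizers, we also require this for $Q=Q'=0$, for every fitted slope.

The class distributions are the same in both fits. If all classes collapse, every rule based on $B'^Tx$, linear or not, has average within-group error at least $1-1/K-\varepsilon$.

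## 3. Theoretical Properties

Our main result shows that a symmetric loss has only two possible behaviors.

**Theorem 1** *For a symmetric admissible loss, exactly one of the following holds.*

*(a) The loss is the angle-based exponential loss (2). For all class distributions, its fitted slope is independent of $\pi$ when $Q=0$ or $Q=\lambda(\prod_j\pi_j)^{1/K}I$.*

*(b) For every regular $\pi$ and almost every $\pi'$, all $K$ classes collapse from $\pi$ to $\pi'$.*

In (b), $\pi'$ can be arbitrarily close to $\pi$. For the standard methods there are no exceptional pairs, and an additive auxiliary intercept makes no difference.

**Proposition 2** *For MSVM, MDWD, MDWSVM, multinomial logistic regression and least squares, all classes collapse between any two regular vectors $\pi,\pi'$ that are not proportional.*

Thus the bounded intercept of MDWSVM does not protect its directions. The next theorem removes the symmetry assumption.

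**Theorem 3** *For an admissible loss, exactly one of the following holds.*

*(a) The loss is an exponential tree (3). Its fitted slope is independent of $\pi$ for the penalties of Section 2.3.*

*(b) For every regular $\pi$ and almost every $\pi'$, some two classes collapse from $\pi$ to $\pi'$.*

The exponential loss has a weakness when $K\ge3$: the score $f_j$ can be large without being the largest. Say that a loss *penalizes errors* if, for all $j$ and $\beta$,

$$
\inf\{L_j(f,\beta): f_j\le\max_{k\ne j}f_k\}>\inf_fL_j(f,\beta).
$$

The loss (2) fails this condition for $K\ge3$. Let $u\to\infty$ in $f=u(W_j+W_k)$ if $\kappa>0$, or in $f=-uW_j$ if $\kappa<0$.

Auxiliary parameters remove the conflict. Call a loss *invariant* if there are numbers $\lambda(\pi)>0$ such that, for all class distributions, the slope fitted with $Q=\lambda(\pi)I$ is independent of $\pi$.

**Theorem 4** *Let $K\ge3$. A symmetric invariant loss that penalizes errors, and for which every $\pi$ is regular, has $q\ge K-1$. The bound is attained by*

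$$
L_j(f,\beta)=e^{-\langle W_j,\beta\rangle}\sum_{k=1}^Ke^{f_k-f_j},\qquad\beta\in U. \tag{5}
$$

*For this loss and $\lambda(\pi)=\lambda_0K(\prod_j\pi_j)^{1/K}$, the whole fitted function $B^Tx+b$ is independent of $\pi$. Its within-group errors $\mathrm{err}_j$ satisfy*

$$
\prod_j(1+\mathrm{err}_j)^{1/K}\le\inf_{f=B^Tx+b}\Big\{\prod_j\Big(E_j\sum_ke^{f_k(X)-f_j(X)}\Big)^{1/K}+\frac{\lambda_0}2\|B\|_F^2\Big\}. \tag{6}
$$

If a linear rule strictly separates the class supports, the right side of (6) tends to one as $\lambda_0\to0$. All within-group errors then tend to zero, uniformly in the imbalance.

The loss (5) also recovers the Bayes rule. Given positive conditional class probabilities $p_j$ and any $\beta$, its pointwise minimizer satisfies $2f_j+\beta_j=\log p_j+\text{constant}$.

## 4. Examples

The following examples show why the statements take the form they do.

**Example 1** *Symmetry is needed in Theorem 1.* Compare each class $j<K$ with class $K$ by a separate binary exponential loss. This is an exponential tree with $J_r=\{r,K\}$, an analogue of the individualized regressions of Begg and Gray (1984).

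**Example 2** *The null set cannot be removed.* Let $K=2$, $L_1(f)=\ell(f)$ and $L_2(f)=\ell(-f)$, where $\ell(u)=e^{-u}(3+\sin u)$. This function is strictly convex. Shifting the intercept by a period of the sine multiplies $L_1$ and $L_2$ by reciprocal constants. The unpenalized slope is therefore the same along a geometric sequence of class ratios.

**Example 3** *The lower bound on the loss is needed.* For $L_1(f)=-f$ and $L_2(f)=f^2$, the unpenalized slope is $(\pi_1/2\pi_2)\Sigma_2^{-1}(\mu_1-\mu_2)$, in terms of the class means and the covariance of class 2. Its direction does not depend on $\pi$.

**Example 4** *The loss (2) can fail on separable data.* Put class 1 at $(0,0)$ and class 3 at $(-10,0)$. Give class 2 mass $3/4$ at $(-2,1)$ and $1/4$ at $(2,1)$. These classes are linearly separable.

For $\kappa>0$ and $Q=\lambda I$, the first-order conditions make the slope of $f_j$ a common positive multiple of $m_j-\bar m$. Here $m_j$ is the mean of class $j$ under weights $e^{-\kappa f_j}$, and $\bar m$ is the average of the $m_j$. Write $m_2=(u,1)$. The score $f_2$ increases in the first coordinate, so $u\le-1$. Hence $f_1-f_2$ is larger at $(2,1)$ than at $(0,0)$. One of these two points is misclassified for every $\lambda>0$ and every intercept. By (6), the loss (5) classifies all four points correctly for small $\lambda_0$.

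## 5. Discussion

Weighting each class by the inverse of its size makes any loss independent of the proportions, by fixing $\pi$ in (1). Our results say when the choice of weights matters. For exponential trees, reweighting only moves the intercept. For every other admissible loss, it can change the directions in a way that cannot be undone from the fitted scores.

The collapse results are worst-case statements. The distributions contain a small fraction of high-leverage observations, in the spirit of Long and Servedio (2010), and the linear model is not assumed correct. The penalties may depend on the proportions but are fixed before the distributions are chosen. We have not treated penalties tuned on the data, nonconvex losses, or the statistical efficiency of (5).

## Appendix A.

We repeatedly use the following fact (Rockafellar and Wets, 1998, Chapter 7).

**(C)** If finite convex functions converge pointwise to a finite function with a nonempty compact set of minimizers, then their minimizers eventually exist and approach that set.

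Products and ratios of positive vectors are taken coordinatewise.

A *system* $F$ on a finite-dimensional space $V$ is a $K$-tuple of finite convex functions, each bounded below, whose sum is coercive. A decomposition $V=Y\oplus Z$ *splits* $F$ if each $F_j(y+z)$ is a function of $y$ plus a function of $z$. The two *summands* are again systems, and we normalize their members to have infimum zero.

For $t\in(0,\infty)^K$, a *$t$-equivalence* from $F$ to $F'$ is an affine bijection $g$ together with a linear bijection $N$ such that

$$
\partial F'_j(gv)=t_jN\,\partial F_j(v)\quad\text{for all } j,v. \tag{7}
$$

Such a $g$ maps the minimizers for weights $\pi$ onto the minimizers for weights $\pi/t$.

For $F'=F$, the triples $(g,N,t)$ form a closed subgroup of a matrix group, because subdifferentials have closed graphs. They therefore form a Lie group with countably many components. Let $T(F)$ be the group of vectors $t$ that occur. Then $\log T(F)$ is a countable union of cosets of a linear subspace $\mathfrak t(F)$, the image of the identity component. This subspace contains the constant vectors. Call $F$ *scalable* if $\mathfrak t(F)=\mathbb R^K$. Otherwise $T(F)$ is a null set.

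### A.1 Comparing two fits

Fix regular $\pi,\pi'$ and positive definite $Q,Q'$. In the unpenalized case, let $Q,Q'$ instead denote the Hessians of $R_\pi,R_{\pi'}$ in the variable $f$ at their minimizers. Put $\ell_j(u)=\pi_jL_j(\theta_\pi+u)$, where $u\in U$ is added to the first argument. Define the proximal map

$$
p_j(z)=\arg\min_v\{\ell_j(v)+\tfrac12(v-z)^TQ(v-z)\}.
$$

Thus $v=p_j(z)$ if and only if $Q(z-v)\in\partial\ell_j(v)$.

A *design* is a finite list of masses $m_i>0$, labels $j_i$ and points $x_i\in\mathbb R^d$. Let $C$ minimize

$$
\sum_im_i\ell_{j_i}(C^Tx_i)+\tfrac12\operatorname{tr}(CQC^T). \tag{8}
$$

Define $\ell_j',p_j',C'$ in the same way from $\pi',Q'$. Let $S\subset U\times U$ be the set of pairs $(C^Tx,C'^Tx)$, over all designs and all $x$.

**Lemma 1** *The set $S$ is a linear subspace, and a single design produces all of it. It is mapped into itself by each $(p_j,p'_j)$. If $q=0$ and (A2) holds, both coordinate projections of $S$ equal $U$.*

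**Proof.** Scaling $x$ gives scalar multiples. Placing two designs in disjoint sets of coordinates makes (8) separate, which gives sums. Combining designs for a basis of $S$ gives the single design.

Let $(z,z')=(C^Tx,C'^Tx)$. Add a coordinate that vanishes on the old points, and add the point $(x,\eta^{-1/2})$ with label $j$ and mass $\eta$. Write the new row of the slope as $\eta^{1/2}u^T$. This adds

$$
\eta\{\ell_j(C^Tx+u)+\tfrac12u^TQu\}
$$

to (8). Minimize over $u$ and let $\eta\to0$. By (C), the old rows converge to their previous values. The two projections of the new point therefore tend to $(p_j(z),p_j'(z'))$, which lies in $S$ because $S$ is closed.

Let $V$ be the first projection of $S$. Since $p_j(V)\subset V$, the restriction of $p_j$ to $V$ is the proximal map of $\ell_j|_V$, and so maps onto $V$. Hence every $v\in V$ has a subgradient of $\ell_j$ in $QV$. It follows that $Q$-orthogonal projection onto $V$ increases none of the $\ell_j$. When $q=0$, this places $\theta_{\tilde\pi}$ in $\theta_\pi+V$ for every regular $\tilde\pi$. Now (A2) gives $V=U$. The second projection is handled in the same way. ■

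For the next two lemmas, assume that both projections of $S$ equal $U$, except in Lemma 3(a). Put $Z=\{z:(z,0)\in S\}$ and $Z'=\{z':(0,z')\in S\}$. Let $Y,Y'$ be their orthogonal complements for $Q,Q'$. Write $\beta_\pi$ for the auxiliary component of $\theta_\pi$.

**Lemma 2** *The decompositions $Y\oplus Z$ and $Y'\oplus Z'$ split $L(\cdot,\beta_\pi)$ and $L(\cdot,\beta_{\pi'})$, respectively. There is a $(\pi/\pi')$-equivalence from the summand on $Y$ to the summand on $Y'$.*

**Proof.** Use the inner products $Q,Q'$, and let $P,P'$ be the orthogonal projections onto $Y,Y'$. There is an isomorphism $A:Y\to Y'$ with $S=\{(z,z'):P'z'=APz\}$. By Lemma 1,

$$
P'p_j'(z')=APp_j(z)\quad\text{whenever } P'z'=APz .
$$

Thus $Pp_j(z)$ depends only on $Pz$. The Moreau envelope $\min_v\{\ell_j(v)+\frac12\|v-z\|^2\}$ has gradient $z-p_j(z)$, so it splits along $Y\oplus Z$. Its conjugate is $\ell_j^*+\frac12\|\cdot\|^2$, so $\ell_j$ splits too. The same holds for $\ell'_j$.

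On the summands we have $p_j'A=Ap_j$. Equivalently, $\partial\ell_j'(Av)=A\,\partial\ell_j(v)$, which is (7) with $t=\pi/\pi'$. ■

**Lemma 3** *(a) For every design there are class distributions, indexed by $\eta$, whose two penalized slopes, divided by $\sqrt\eta$, tend to $C$ and $C'$ as $\eta\to0$.*

*(b) If $Z\ne0$, two classes collapse. If $Z=U$, all classes collapse.*

**Proof.** (a) Assume $L_j\ge0$, and let $\bar m_j$ be the total design mass with label $j$. Take

$$
P_j=(1-\eta\bar m_j)\delta_0+\eta\sum_{i:j_i=j}m_i\,\delta_{x_i/\sqrt\eta}.
$$

With $B=\sqrt\eta\,D$ and $\theta=(b,\beta)$, the objective (1) is

$$
\sum_j\pi_j(1-\eta\bar m_j)L_j(\theta)+\eta\Big\{\sum_im_i\pi_{j_i}L_{j_i}(\theta+D^Tx_i)+\tfrac12\operatorname{tr}(DQD^T)\Big\}.
$$

A minimizer satisfies $(1-O(\eta))R_\pi(\theta)\le\min R_\pi+O(\eta)$, so $\theta\to\theta_\pi$. Applying (C) to the braces gives $D\to C$. Likewise $D'\to C'$.

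(b) Use a design that produces all of $S$. Then $C$ and $C'$ have full column rank. If $Z=U$, choose points $x_j^\circ$ with $(C^Tx_j^\circ,C'^Tx_j^\circ)=(W_j,0)$.

Otherwise take a small nonzero $z\in Z$ and classes $j,k$ with $\langle W_j-W_k,z\rangle>0$. Choose $x_j^\circ,x_k^\circ$ whose images under $C^T$ are $W_j+W_k\pm z$ and whose images under $C'^T$ are equal. For the other classes $l$, let $C^Tx_l^\circ=W_l$.

In both cases, each $C^Tx_l^\circ$ is interior to the decision region of class $l$. Let $\mu_l$ be uniform on a ball about $x_l^\circ$, with a common small radius. All matrices in a neighborhood of $C$ classify these balls correctly. The projection of $\mu_l$ has a density that is continuous in $L^1$ as a function of a full-rank matrix. So all matrices in a neighborhood of $C'$ project the chosen classes to within total variation distance $\varepsilon/2$.

Fix $\eta$ so small that $D,D'$ lie in these open neighborhoods and all $\eta\bar m_l<\varepsilon/2$. In $P_l$, replace $\delta_0$ by the law of $\zeta X$ with $X\sim\mu_l$. By (C), the rescaled slopes stay in the neighborhoods for small $\zeta>0$. Both conclusions are unaffected by positive rescaling, so collapse follows.

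In the unpenalized case, first add to the design the points $\pm\xi e_i$, for each coordinate vector $e_i$ and each class, with mass $1/(2\xi^2)$. Up to a constant, their contribution tends to $\frac12\operatorname{tr}(CQC^T)$ as $\xi\to0$, and likewise for $Q'$. By (C), for small $\xi$ all unpenalized minimizers of the enlarged design lie in the required neighborhoods. The added points also make the objectives coercive. The rest of the argument is unchanged. ■

### A.2 Scalable systems

**Lemma 4** *Every system has a splitting $V_0\oplus V_1\oplus\dots\oplus V_s$, unique up to order, whose summand on $V_0$ is quadratic and whose other summands are nonquadratic and cannot be split further. Call the latter the blocks. Every summand of the system consists of some blocks and a summand on a subspace of $V_0$.*

*A $t$-equivalence maps the quadratic part to the quadratic part. It maps each block $G$ to a block $G'$, with $G'_j\circ g=c\,t_jG_j$ for some $c>0$ independent of $j$.*

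**Proof.** Let $\mathcal H$ consist of the Hessians, at all points, of all smooth mollifications of the $F_j$. Along a common null direction every $F_j$ would be affine and bounded below, hence constant. By coercivity there is no such direction, so some positive combination of members of $\mathcal H$ is positive definite. Use it as the inner product.

A decomposition splits $F$ exactly when all members of $\mathcal H$ are block diagonal. This means that its parts are orthogonal and invariant under $\mathcal H$.

Let $P$ be the orthogonal projection onto an invariant subspace, and let $\Gamma$ be a third derivative of a mollification. Differentiating $H(Pu,v)=H(u,Pv)$ shows that $P$ can be moved from one argument of $\Gamma$ to another. Suppose that two distinct minimal invariant subspaces, with projections $P,P'$, are not orthogonal. Then

$$
\Gamma((PP')^nu,v,z)=\Gamma(u,Pv,P'z)\quad\text{for all } n\ge1 .
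$$

The subspaces intersect trivially, so $(PP')^n\to0$, and hence $\Gamma(PP'u,\cdot,\cdot)=0$. The range of $PP'$ is nonzero and invariant, so it is the whole first subspace. That summand is therefore quadratic.

Consequently a nonquadratic minimal invariant subspace is orthogonal to every other minimal one. Every invariant subspace either contains it or is orthogonal to it. This proves the assertions about splittings, with $V_0$ the orthogonal complement of the blocks.

For an equivalence, $\partial(F_j'\circ g)=t_jM\,\partial F_j$ with $M$ invertible. Thus $MH$ is self-adjoint for all $H$ in the span of $\mathcal H$, which contains the identity. So $M$ is self-adjoint and commutes with $\mathcal H$. Its eigenspaces are invariant, so it is scalar on each block and preserves $V_0$. The scalars are positive by convexity. Integrating, and using the uniqueness of the splitting, completes the proof. ■

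**Lemma 5** *Let $F$ be a scalable system on $U$ that satisfies (A3) and has at least one regular $\pi$. Then $F$ is an exponential tree. If $F$ is symmetric, it has the form (2).*

**Proof.** Every $t$ is realized by an equivalence in the identity component. By continuity, such an equivalence preserves each part in Lemma 4. It transports minimizers, so every $\pi$ is regular. By (C), $\theta_\pi$ is continuous.

*Step 1: the quadratic part.* The component $v_\pi$ of $\theta_\pi$ in $V_0$ solves a weighted least squares problem. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of finitely many fixed points, with weights proportional to monomials in $\pi$. Hence $O=\{v_\pi\}$ is bounded, and $v_{\pi/t^n}$ converges as $n\to\infty$.

An equivalence maps $v_\pi$ to $v_{\pi/t}$ and maps $O$ onto itself. It is thus an isometry on the affine hull of $O$, for the norm whose unit ball is the closed convex hull of $O-O$. A convergent orbit of an isometry is constant. So $v_\pi$ does not depend on $\pi$.

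*Step 2: the minimum risk of a block.* Let $G$ be the block on $V_r$, and let $\rho(\pi)=\min\sum_j\pi_jG_j$. If $\rho$ vanishes somewhere, the $G_j$ have a common minimizer, and we set $J_r=\emptyset$.

Otherwise Lemma 4 shows that $\rho(t\pi)/\rho(\pi)$ does not depend on $\pi$. Since $\rho$ is continuous, nondecreasing and homogeneous of degree one,

$$
\rho(\pi)=\rho(\mathbf 1)\prod_j\pi_j^{w_j},\qquad w_j\ge0,\quad\sum_jw_j=1 .
$$

Set $J_r=\{j:w_j>0\}$. The loss vector at the minimizer is a supergradient of $\rho$, so

$$
G_j(\theta_\pi^{(r)})=w_j\rho(\pi)/\pi_j. \tag{9}
$$

By uniqueness of the minimizer, $\theta_\pi^{(r)}$ depends only on the ratios of the $\pi_j$, $j\in J_r$. By (9), it determines these ratios. Invariance of domain now gives $|J_r|-1\le\dim V_r$.

*Step 3: counting dimensions.* By Steps 1 and 2 and (A3), the sets $J_r$ form a connected hypergraph on all $K$ classes. Therefore

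$$
K-1\le\sum_{r\ge1}(|J_r|-1)_+\le\sum_{r\ge1}\dim V_r\le K-1 .
$$

It follows that $V_0=0$ and $\dim V_r=|J_r|-1$.

Consider the continuous injection from the log-ratios in $J_r$ to $V_r$. It is open by invariance of domain. It is also proper: if the log-ratios diverge, the largest value in (9) diverges, while the $G_j$ are bounded on compact sets. Hence it is onto.

Thus $G_j\equiv0$ for $j\notin J_r$. Moreover, $h(v)=(\log\{G_j(v)/G_j(0)\})_{j\in J_r}$ is a homeomorphism from $V_r$ onto

$$
E=\Big\{\tau\in\mathbb R^{J_r}:\sum_jw_j\tau_j=0\Big\}.
$$

It remains to show that $h$ is linear.

*Step 4: a nilpotent algebra.* This step uses the known link between simply transitive abelian affine groups and commutative radical algebras (Caranti et al., 2006).

In the coordinates $h$, the equivalences act as translations, and all translations of $E$ occur. So $g_\tau(v)=h^{-1}(h(v)+\tau)$ is a continuous, hence smooth, homomorphism from $E$ into the affine group of $V_r$. Its generators are commuting affine vector fields $X_\tau$. For $\tau\ne0$ the field $X_\tau$ vanishes nowhere, because $g_\tau$ has no fixed point.

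Identify $V_r$ with $E$ through the linear bijection $\tau\mapsto X_\tau(0)$. Then $X_\tau(v)=\tau+\tau*v$ for a bilinear product $*$. Commutation of the fields gives $u*v=v*u$ and $u*(v*z)=v*(u*z)$, so the product is commutative and associative.

A finite-dimensional associative algebra that is not nilpotent has a nonzero idempotent $e$ (Albert, 1939). This would give $X_e(-e)=0$. The algebra is therefore nilpotent.

*Step 5: convexity.* Since $g_\tau(0)=\tau+\frac12\tau*\tau+O(\|\tau\|^3)$, we have, in the coordinates of $E$,

$$
G_j(v)/G_j(0)=1+v_j+\tfrac12\{v_j^2-(v*v)_j\}+O(\|v\|^3).
$$

Convexity gives $(v*v)_j\le v_j^2$ for all $v$ and all $j\in J_r$.

Suppose that the product is nonzero. Let $E^m$ be the span of the $m$-fold products, and take the largest $m\ge2$ with $E^m\ne0$. Every $z\in E^m$ annihilates $E$. If $z_j\ne0$, replacing $v$ by $v-(v_j/z_j)z$ yields

$$
(v*v)_j\le0\quad\text{for all } v. \tag{10}
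$$

If $m=2$, choose $z=v*v\ne0$. A nonzero element of $E$ has a positive coordinate, which contradicts (10).

If $m\ge3$, choose $z=u*v\ne0$ with $u\in E^{m-1}$, and $j$ with $z_j\ne0$. Then $u*u=0$. The Cauchy–Schwarz inequality for the semidefinite form (10) gives $(u*v)_j=0$, again a contradiction.

The product thus vanishes, the $g_\tau$ are translations, and $h$ is linear. This proves (3).

*Step 6: symmetry.* Permutations of the labels permute the blocks and their sets $J_r$. If some $J_r$ were proper, there would be at least $K$ blocks, which is impossible. So there is one block, and $L_j-\inf L_j$ is the exponential of an affine function. Its linear part is fixed by the permutations that fix $j$, so it is a multiple of $W_j$. Symmetry makes the constants equal across classes, which gives (2). ■

### A.3 Proofs of the results of Section 3

**Proof of Theorem 3.** Section 2.3 proves the invariance in (a), which rules out collapse. If $L$ is not an exponential tree, $T(L)$ is null by Lemma 5. Let $\pi'$ be regular with $\pi/\pi'\notin T(L)$. For any penalties, Lemmas 1 and 2 give $Z\ne0$, and Lemma 3 gives (b). ■

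The next two proofs use two observations.

**(O1)** Suppose that the mollified Hessians of a system span the same space as the matrices $aI+cW_jW_j^T$, $1\le j\le K$, where $c\ne0$ and the sum of these matrices is positive definite. Then the system has no nontrivial splitting. Indeed, that sum is a multiple of $I$, so a splitting is orthogonal and each $W_j$ lies in one of its parts. But no two $W_j$ are orthogonal.

**(O2)** Suppose that the $L_j$ differ by affine functions and have positive definite Hessians. Differentiating (7) shows that any equivalence between nonzero summands has constant $t$.

**Proof of Theorem 1.** The invariance in (a) follows from (4). Suppose that $L$ is not of the form (2), so that it is not scalable by Lemma 5. By Lemmas 1–3, it suffices to show that only a null set of $t$ admit a $t$-equivalence between nonzero summands of $L$. Outside that set, $Y=0$ and $Z=U$.

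First suppose that $L$ has a block. The span of the blocks is permutation invariant, so it equals $U$. The span of the scalable blocks is also invariant. It cannot be $U$, since equivalences of the blocks could then be combined to make $L$ scalable. So no block is scalable. By Lemma 4, an equivalence between nonzero summands maps some block $G$ to a block $G'$. For each of the finitely many such pairs, the possible $t$ lie in one coset of the null group $T(G)$.

Now suppose that $L$ is quadratic. By symmetry its Hessians are $aI+cW_jW_j^T$. If $c\ne0$, (O1) shows that the only nonzero summand is $L$ itself, and $T(L)$ is null. If $c=0$, (O2) applies. ■

**Proof of Proposition 2.** Both projections of $S$ equal $U$. For the four losses with $q=0$, this is Lemma 1. For MDWSVM, $\ell_j(u)$ is a strictly decreasing function of $\langle W_j,u\rangle$. So $p_j(0)$ is a positive multiple of $Q^{-1}W_j$, and these vectors span $U$. The same holds for $p_j'(0)$.

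By Lemmas 2 and 3, it remains to exclude $Y\ne0$. For the logistic and least squares losses, use (O2).

For the other three, (O1) with $a=0$ would force $Y=Y'=U$. For any fixed $\beta$, the closure of the range of $\partial_fL_j$ is the segment from $-W_j$ to $0$. Thus (7) gives $t_jNW_j=W_j$. Then $\sum_jW_j/t_j=N\sum_jW_j=0$, so $t=\pi/\pi'$ is constant, a contradiction. ■

**Proof of Theorem 4.** For the lower bound, take $\pi=\mathbf 1$. Its unique minimizer is fixed by all permutations, so it equals $(0,\beta_{\mathbf 1})$, and $F=L(\cdot,\beta_{\mathbf 1})$ is a symmetric system for which $\mathbf 1$ is regular.

Because errors are penalized, $0$ minimizes no $F_j$. So $0$ cannot minimize $\sum_j\pi_jF_j$ for every $\pi$, and (A3) follows as in Section 2.2.

Fix any $\pi'$, and take $Q=\lambda(\mathbf 1)I$ and $Q'=\lambda(\pi')I$. Invariance and Lemma 3(a) give $C=C'$ for every design. The first projection of $S$ is permutation invariant and contains $p_j(0)\ne0$. Hence $S$ is the whole diagonal of $U\times U$. Lemma 2 gives a $(1/\pi')$-equivalence from $F$ to $L(\cdot,\beta_{\pi'})$. Consequently,

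$$
\beta_{\pi'}=\beta_{\pi''}\quad\Longrightarrow\quad\pi'/\pi''\in T(F).
$$

Suppose that $q\le K-2$. The map $\pi\mapsto\beta_\pi$ is continuous by (C). Apply the Borsuk–Ulam theorem on each sphere about the origin in the $(K-1)$-dimensional space $\{\log\pi:\sum_j\log\pi_j=0\}$. Each sphere has two antipodal points with the same $\beta_\pi$. So $\log T(F)$ contains vectors of every positive length in that space.

It follows that $\mathfrak t(F)$ is larger than the space of constants. It is permutation invariant, so it equals $\mathbb R^K$. By Lemma 5, $F$ has the form (2), which does not penalize errors. This contradiction proves $q\ge K-1$.

Now consider (5). It is convex and symmetric. It is at least $2e^{-\beta_j}$ at an error, while its infimum over $f$ is $e^{-\beta_j}$. Put $M_j=E_j\sum_ke^{f_k(X)-f_j(X)}$. Minimizing over $\beta$ as in (4) reduces (1) to

$$
K\Big(\prod_j\pi_j\Big)^{1/K}\Big\{\prod_jM_j^{1/K}+\frac{\lambda_0}2\|B\|_F^2\Big\}.
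$$

The minimizers $(B,b)$ therefore do not depend on $\pi$. For constant $f$ we have $\prod_jM_j^{1/K}=\sum_ke^{f_k}$, which is uniquely minimized at $f=0$. The minimizing $\beta$ is also unique, so every $\pi$ is regular. Finally, $M_j\ge1+\mathrm{err}_j$, which gives (6). ■

## References

A. A. Albert. *Structure of Algebras*. American Mathematical Society, 1939.

C. B. Begg and R. Gray. Calculation of polychotomous logistic regression parameters using individualized regressions. *Biometrika*, 71(1):11–18, 1984.

A. Caranti, F. Dalla Volta, and M. Sala. Abelian regular subgroups of the affine group and radical rings. *Publicationes Mathematicae Debrecen*, 69(3):297–308, 2006.

C. Cortes, M. Mohri, and Y. Zhong. Improved balanced classification with theoretically grounded loss functions. arXiv:2512.23947, 2025.

Ş. Ertekin and C. Rudin. On equivalence relationships between classification and ranking algorithms. *Journal of Machine Learning Research*, 12:2905–2929, 2011.

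W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. *The Annals of Statistics*, 42(5):1693–1724, 2014.

P. Glasserman and M. Li. Linear classifiers under infinite imbalance. arXiv:2106.05797, 2021.

B. Kang, S. Xie, M. Rohrbach, Z. Yan, A. Gordo, J. Feng, and Y. Kalantidis. Decoupling representation and classifier for long-tailed recognition. In *ICLR*, 2020.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3):287–304, 2010.

J. S. Marron, M. J. Todd, and J. Ahn. Distance-weighted discrimination. *Journal of the American Statistical Association*, 102(480):1267–1271, 2007.

A. K. Menon, S. Jayasumana, A. S. Rawat, H. Jain, A. Veit, and S. Kumar. Long-tail learning via logit adjustment. In *ICLR*, 2021.

A. B. Owen. Infinitely imbalanced logistic regression. *Journal of Machine Learning Research*, 8:761–773, 2007.

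R. L. Prentice and R. Pyke. Logistic disease incidence models and case-control studies. *Biometrika*, 66(3):403–411, 1979.

X. Qiao and L. Zhang. Distance-weighted support vector machine. *Statistics and Its Interface*, 8(3):331–345, 2015.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

C. Rudin and R. E. Schapire. Margin-based ranking and an equivalence between AdaBoost and RankBoost. *Journal of Machine Learning Research*, 10:2193–2232, 2009.

A. J. Scott and C. J. Wild. Fitting logistic models under case-control or choice based sampling. *Journal of the Royal Statistical Society, Series B*, 48(2):170–182, 1986.

H. Sun, B. A. Craig, and L. Zhang. Angle-based multicategory distance-weighted SVM. *Journal of Machine Learning Research*, 18:1–21, 2017.

C. Zhang and Y. Liu. Multicategory angle-based large-margin classification. *Biometrika*, 101(3):625–640, 2014.

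J. Zhu, H. Zou, S. Rosset, and T. Hastie. Multi-class AdaBoost. *Statistics and Its Interface*, 2(3):349–360, 2009.
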